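\documentclass[reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\w}{\omega}
\newcommand{\g}{\gamma}
\newcommand{\ti}{\theta}
\newcommand{\sn}{\overline{\operatorname{span}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Sampling in a union of shift-invariant spaces]{Sampling in a Union of Shift-Invariant Spaces: an Elementary Approach}
\author{Claude}
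\date{Autonomous unpublished manuscript}

\begin{abstract}
Anastasio and Cabrelli characterized stable sampling on a union of finitely generated shift-invariant spaces described by frames, and gave a rank condition that ensures injectivity. We prove these results from Parseval's identity and the diagonalization of Hermitian matrices, without the structure theory of shift-invariant spaces. The argument also shows that the rank condition is necessary even when the sum of two of the spaces fails to be closed. A short proof of their criterion for the closedness of such a sum is included.
\end{abstract}

\maketitle

\section{Introduction}

Lu and Do \cite{DL08} proposed to study sampling when the signal is only known to lie in some member of a given family of subspaces. Among the families they treated are shift-invariant spaces with Riesz bases of translates. Anastasio and Cabrelli \cite{AC09} replaced bases by frames, and in this way reached all finitely generated shift-invariant spaces (FSISs).

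In their setting, a signal from a union of FSISs of $L^2(\R^n)$ is measured by taking inner products with the integer translates of some fixed functions. One asks whether the measurements determine the signal, and whether they do so stably. The answers involve a cross-correlation matrix, depending on a frequency, for each pair of spaces in the union. The main result of \cite{AC09} says that a condition on the ranks of these matrices gives injectivity, and that stability is equivalent to the rank condition together with uniform bounds on the nonzero singular values \cite[Theorems 5.12, 5.17, 5.18 and Corollary 5.14]{AC09}.

Sarkar, Kalra and Shukla \cite{SKS22} transferred the injectivity results to multiplication invariant spaces, again by means of range functions. On a single closed space, injectivity can also be read from the theory of range operators that began with Bownik \cite{Bow00}; see \cite[Theorem 3.4]{AAC26} for a recent summary. Angles between shift-invariant spaces, which decide whether their sum is closed, were studied by Bownik and Garrig\'os \cite{BG04} and by Kim, Kim and Lim \cite{KKL06}.

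The proof in \cite{AC09} projects the sampling functions onto the closure of the sum of two spaces, and studies the projected system. This has two costs. First, it needs Helson's theorem on range functions, the formula for the fibers of a projection, the fiberwise characterizations of Bessel sequences and frames, and the spectral characterization of frame sequences. Second, it only sees closed subspaces. For this reason the necessity of the rank condition is obtained in \cite[Theorem 6.5]{AC09} and \cite[Theorem 4.4]{SKS22} only under hypotheses on angles that force the sums to be closed.

Here we use none of those results, and we test the sampling operator directly on combinations of the generators with bounded periodic coefficients in frequency. For stability, the coefficients are a constant vector times an indicator function. For injectivity, they form a column of the projection onto the kernel of a $d\times d$ matrix, where $d$ is the number of generators. These test functions can be taken in the algebraic sum of the two spaces, so the rank condition turns out to be necessary with no hypothesis on angles.

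The tools are classical. Comparing coefficients and samples in frequency is the method of Lu and Do for bases. The facts in Lemma \ref{basic}, and the passage from integral to pointwise inequalities by cutting off in frequency, are standard in \cite{Hel64,BDVR94,RS95,Bow00}. Our contribution is the observation that these elementary steps suffice for the full theorem, together with the removal of the closedness hypothesis. No result on shift-invariant spaces is assumed below.

Section \ref{prelim} fixes notation and proves two facts about fibers. Section \ref{operator} expresses the norms of a signal and of its samples as integrals. The one-to-one and stability theorems follow in Section \ref{main}. Section \ref{closed}, on which the sampling theorems do not depend, applies the same method to the closedness criterion \cite[Theorem 6.4]{AC09}.

\section{Preliminaries}\label{prelim}

A countable family $\{x_j\}$ in a Hilbert space $\mathcal H$ is a \emph{frame} for $\mathcal H$ if, for some $0<\alpha\le\beta<\infty$,
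$$\alpha\|h\|^2\le\sum_j|\langle h,x_j\rangle|^2\le\beta\|h\|^2\quad\forall\,h\in\mathcal H.$$
It is a \emph{Parseval frame} if this holds with $\alpha=\beta=1$, and a \emph{Bessel sequence} if the upper bound holds. The orthogonal projection onto a closed subspace $S$ is written $P_S$.

Put $t_kf=f(\cdot-k)$ for $k\in\Z^n$. A \emph{shift-invariant space} (SIS) is a closed subspace of $L^2(\R^n)$ preserved by every $t_k$. For $\Phi\subseteq L^2(\R^n)$ let
$$E(\Phi)=\{t_k\phi\}_{k\in\Z^n,\,\phi\in\Phi},\qquad S(\Phi)=\sn\,E(\Phi).$$
By separability, every SIS $S$ equals $S(\Phi)$ for a countable $\Phi$. It is an FSIS if $\Phi$ can be taken finite, and then $\len(S)$ is the least possible size of $\Phi$.

Let $\hat f(\w)=\int f(x)e^{-2\pi i\w\cdot x}\,dx$ and $\T^n=[0,1)^n$. The \emph{fiber} of $f$ at $\w\in\T^n$ is $\tau f(\w)=\{\hat f(\w+k)\}_{k\in\Z^n}$. By Plancherel's theorem, $\tau$ is unitary from $L^2(\R^n)$ onto $L^2(\T^n,\ell^2(\Z^n))$. Since $\tau(t_kg)(\w)=e^{-2\pi ik\cdot\w}\tau g(\w)$, we have
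\begin{equation}\label{bracket}
\langle f,t_kg\rangle=\int_{\T^n}\langle\tau f(\w),\tau g(\w)\rangle\,e^{2\pi ik\cdot\w}\,d\w .
\end{equation}
Thus the numbers $\langle f,t_kg\rangle$ are the Fourier coefficients of the integrable function $\langle\tau f,\tau g\rangle$. For $m\in L^\infty(\T^n)$, define $m\cdot f\in L^2(\R^n)$ by $\tau(m\cdot f)=m\,\tau f$.

\begin{definition}
If $S=S(\Phi)$ with $\Phi$ countable, the \emph{fiber space} and the \emph{dimension function} of $S$ are
$$J_S(\w)=\sn\{\tau\phi(\w):\phi\in\Phi\},\qquad \dim_S(\w)=\dim J_S(\w).$$
\end{definition}

\begin{lemma}\label{basic}
Let $S=S(\Phi)$ with $\Phi$ countable, and let $f\in S$. Then
\begin{enumerate}
\item[i)] $\tau f(\w)\in J_S(\w)$ for a.e. $\w$;
\item[ii)] $m\cdot f\in S$ for every $m\in L^\infty(\T^n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part i) is clear for finite linear combinations of $E(\Phi)$. It passes to limits, because an $L^2$-convergent sequence has a subsequence whose fibers converge a.e.

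For ii), let $g\perp S$. Then $\langle f,t_kg\rangle=\langle t_{-k}f,g\rangle=0$ for all $k$, so $\langle\tau f,\tau g\rangle=0$ a.e. by \eqref{bracket}. Hence $\langle m\cdot f,g\rangle=\int m\,\langle\tau f,\tau g\rangle=0$.
\end{proof}

By part i), a change of generators alters $J_S$ only on a null set.

\section{The sampling operator in frequency}\label{operator}

From now on $\Psi=\{\psi_i\}_{i\in I}$ is a countable family such that $E(\Psi)$ is a Bessel sequence in $L^2(\R^n)$. Its \emph{sampling operator} is the bounded operator
$$A:L^2(\R^n)\to\ell^2(\Z^n\times I),\qquad Af=\{\langle f,t_k\psi_i\rangle\}_{k\in\Z^n,\,i\in I}.$$

\begin{definition}
The operator $A$ is \emph{stable} on a set $\chi\subseteq L^2(\R^n)$, with constants $0<\alpha\le\beta<\infty$, if
$$\alpha\|f-g\|^2\le\|Af-Ag\|^2\le\beta\|f-g\|^2\quad\forall\,f,g\in\chi.$$
\end{definition}

An integrable function with square summable Fourier coefficients belongs to $L^2(\T^n)$. So \eqref{bracket} and Parseval's identity give, for every $f\in L^2(\R^n)$,
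\begin{equation}\label{parseval}
\|Af\|^2=\int_{\T^n}\sum_{i\in I}|\langle\tau f(\w),\tau\psi_i(\w)\rangle|^2\,d\w .
\end{equation}

Let $\Phi=\{\phi_1,\dots,\phi_d\}$ be any finite family in $L^2(\R^n)$. For $v\in\C^d$ put
\begin{equation}\label{matrices}
T_\Phi(\w)v=\sum_jv_j\,\tau\phi_j(\w),\qquad
\G_{\Phi,\Psi}(\w)v=\{\langle T_\Phi(\w)v,\tau\psi_i(\w)\rangle\}_{i\in I}.
\end{equation}
The \emph{cross-correlation matrix} $\G_{\Phi,\Psi}(\w)$ has entries $\langle\tau\phi_j(\w),\tau\psi_i(\w)\rangle$. By \eqref{parseval} with $f=\phi_j$, it maps $\C^d$ into $\ell^2(I)$ for a.e. $\w$. We abbreviate
$$T=T_\Phi(\w),\qquad M=\G_{\Phi,\Psi}(\w),$$
and often leave out the variable $\w$.

A map $c:\T^n\to\C^d$, measurable or not, will be called a \emph{coefficient function} of $f$ if $\tau f=Tc$ a.e.

\begin{proposition}\label{coef}
With this notation:
\begin{enumerate}
\item[i)] Every $f\in S(\Phi)$ has a coefficient function.
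\item[ii)] Every bounded measurable $c$ is a coefficient function of an element of the algebraic sum $S(\phi_1)+\dots+S(\phi_d)$.
\item[iii)] If $c$ is a coefficient function of $f$, then
\begin{equation}\label{norms}
\|f\|^2=\int_{\T^n}\|Tc\|^2\,d\w,\qquad \|Af\|^2=\int_{\T^n}\|Mc\|^2\,d\w .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
The range of $T$ is $J_{S(\Phi)}(\w)$, so i) is part i) of Lemma \ref{basic}. For ii), take $\sum_jc_j\cdot\phi_j$ and apply part ii) of that lemma to each $S(\phi_j)$. In iii) the integrands equal $\|\tau f\|^2$ and $\sum_i|\langle\tau f,\tau\psi_i\rangle|^2$ a.e., so the formulas follow from the unitarity of $\tau$ and from \eqref{parseval}.
\end{proof}

\section{Unions of finitely generated shift-invariant spaces}\label{main}

Let $\{S_\g\}_{\g\in\Gamma}$ be FSISs, where $\Gamma$ is any index set, and write
$$\chi=\bigcup_{\g\in\Gamma}S_\g,\qquad S_{\g,\ti}=S_\g+S_\ti .$$
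The closure $\overline S_{\g,\ti}$ is an FSIS, generated by the generators of $S_\g$ together with those of $S_\ti$. The differences of elements of $\chi$ are exactly the elements of the spaces $S_{\g,\ti}$. Therefore, as noted in \cite{DL08}, $A$ is one-to-one on $\chi$, or stable on $\chi$ with given constants, if and only if the same is true on every $S_{\g,\ti}$. In the statements below, exceptional null sets may depend on $\g$ and $\ti$.

\subsection{The condition for injectivity}

We begin with one space. The equivalence of i), iii) and iv) in the next theorem is \cite[Theorem 5.12]{AC09}. Condition ii) is what allows us to treat sums that are not closed.

\begin{theorem}\label{inj}
For $S=S(\Phi)$ with $\Phi=\{\phi_1,\dots,\phi_d\}$, these conditions are equivalent:
\begin{enumerate}
\item[i)] $A$ is one-to-one on $S$.
\item[ii)] $A$ is one-to-one on $S(\phi_1)+\dots+S(\phi_d)$.
\item[iii)] $\ker\G_{\Phi,\Psi}(\w)=\ker T_\Phi(\w)$ for a.e. $\w$.
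\item[iv)] $\rank\G_{\Phi,\Psi}(\w)=\dim_S(\w)$ for a.e. $\w$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\ker T\subseteq\ker M$ and $\rank T=\dim_S(\w)$, conditions iii) and iv) are equivalent. Clearly i) implies ii).

Assume ii). Diagonalizing the $d\times d$ matrix $M^*M$ shows that the orthogonal projection of $\C^d$ onto $\ker M$ is
$$N=\lim_{r\to\infty}(\mathrm{Id}+rM^*M)^{-1}.$$
The entries of $M^*M$ are measurable, so each column $c$ of $N$ is a bounded measurable function of $\w$. By Proposition \ref{coef}, it is a coefficient function of some $f\in S(\phi_1)+\dots+S(\phi_d)$. As $Mc=0$, \eqref{norms} gives $Af=0$. Hence $f=0$, that is, $Tc=0$ a.e. The $d$ columns of $N$ span $\ker M$, so iii) holds.

Assume iii), and let $f\in S$ satisfy $Af=0$. Take a coefficient function $c$ of $f$. By \eqref{norms}, $Mc=0$ a.e. Then $Tc=0$ a.e., so $f=0$. This proves i).
\end{proof}

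For the union we obtain the following. It contains \cite[Corollary 5.14]{AC09}, and it is \cite[Theorem 6.5]{AC09} without the hypothesis on angles.

\begin{theorem}\label{injunion}
For $\g,\ti\in\Gamma$, let $\Phi_{\g,\ti}$ be any finite set of generators of $\overline S_{\g,\ti}$. These conditions are equivalent:
\begin{enumerate}
\item[i)] $A$ is one-to-one on $\chi$.
\item[ii)] $A$ is one-to-one on every $\overline S_{\g,\ti}$.
\item[iii)] For all $\g,\ti\in\Gamma$, $\ \rank\G_{\Phi_{\g,\ti},\Psi}(\w)=\dim_{\overline S_{\g,\ti}}(\w)$ for a.e. $\w$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{inj} gives the equivalence of ii) and iii), and ii) clearly implies i). Assume i), and let $\phi_1,\dots,\phi_d$ list a finite set of generators of $S_\g$ followed by one of $S_\ti$. Then $A$ is one-to-one on $S(\phi_1)+\dots+S(\phi_d)\subseteq S_{\g,\ti}$. By Theorem \ref{inj}, it is one-to-one on $S(\phi_1,\dots,\phi_d)=\overline S_{\g,\ti}$.
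\end{proof}

Thus the obstruction described in \cite[Remark 5.15]{AC09} does not occur for FSISs. It does occur without finite generation; see Example \ref{example}. The lower bound on the number of sampling functions, proved for stable operators in \cite[Proposition 5.19]{AC09}, now holds for all one-to-one operators.

\begin{corollary}
If $I$ is finite and $A$ is one-to-one on $\chi$, then $\#I\ge\len(\overline S_{\g,\ti})$ for all $\g,\ti\in\Gamma$.
\end{corollary}

\begin{proof}
Let $S=\overline S_{\g,\ti}$. We argue as for \cite[Proposition 5.11]{AC09}. If $f\in S$ is orthogonal to every $t_kP_S\psi_i$, then $\langle f,t_k\psi_i\rangle=\langle t_{-k}f,P_S\psi_i\rangle=0$ for all $k$ and $i$. So $f=0$ by Theorem \ref{injunion}, and the functions $P_S\psi_i$ generate $S$.
\end{proof}

\subsection{The condition for stability}

Write $\sigma^2(M)$ for the set of eigenvalues of $M^*M$. The first assertion below holds for arbitrary generators. The second is \cite[Theorem 5.17]{AC09}, with the constants made explicit.

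\begin{theorem}\label{stab}
Let $S=S(\Phi)$ with $\Phi=\{\phi_1,\dots,\phi_d\}$, and let $0<\alpha\le\beta<\infty$. Then $A$ is stable on $S$ with constants $\alpha,\beta$ if and only if, for a.e. $\w$,
\begin{equation}\label{point}
\alpha\|T_\Phi(\w)v\|^2\le\|\G_{\Phi,\Psi}(\w)v\|^2\le\beta\|T_\Phi(\w)v\|^2\quad\forall\,v\in\C^d .
\end{equation}
When $E(\Phi)$ is a Parseval frame for $S$, this happens if and only if, for a.e. $\w$,
\begin{enumerate}
\item[i)] $\rank\G_{\Phi,\Psi}(\w)=\dim_S(\w)$ and
\item[ii)] $\sigma^2(\G_{\Phi,\Psi}(\w))\subseteq\{0\}\cup[\alpha,\beta]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that \eqref{point} holds a.e., and let $c$ be a coefficient function of $f\in S$. Put $v=c(\w)$ and integrate. By \eqref{norms}, $\alpha\|f\|^2\le\|Af\|^2\le\beta\|f\|^2$.

Conversely, suppose that $A$ is stable on $S$ with constants $\alpha,\beta$, and fix $v\in\C^d$. For every measurable $F\subseteq\T^n$, Proposition \ref{coef} with $c=\mathbf 1_Fv$ gives
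$$\alpha\int_F\|Tv\|^2\,d\w\le\int_F\|Mv\|^2\,d\w\le\beta\int_F\|Tv\|^2\,d\w .$$
So the inequalities in \eqref{point} hold for this $v$ outside a null set. One null set serves for all $v\in(\Q+i\Q)^d$, and by continuity for all $v\in\C^d$.

Now let $E(\Phi)$ be a Parseval frame for $S$. It is a Bessel sequence in $L^2(\R^n)$, since $\langle f,t_k\phi_j\rangle=\langle P_Sf,t_k\phi_j\rangle$. We may therefore apply what was just proved with $\Psi=\Phi$ and $\alpha=\beta=1$. For $G=\G_{\Phi,\Phi}(\w)=T^*T$ and a.e. $\w$, this gives $\|Gv\|^2=\|Tv\|^2$ for all $v$, that is, $G^2=G$. Thus $G$ is the orthogonal projection onto $L=(\ker T)^\perp$, and $T$ is isometric on $L$.

Fix such an $\w$. Both $T$ and $M$ vanish on $L^\perp$, so $M^*M$ maps $L$ into itself, and \eqref{point} says that the eigenvalues of $M^*M|_L$ lie in $[\alpha,\beta]$. Since $\dim L=\dim_S(\w)$, condition i) says that none of these eigenvalues is zero. Condition ii) says that the nonzero ones lie in $[\alpha,\beta]$.
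\end{proof}

We arrive at the stability theorem for the union, \cite[Theorem 5.18]{AC09}.

\begin{theorem}\label{stabunion}
For $\g,\ti\in\Gamma$, let $\Phi_{\g,\ti}$ be a finite set such that $E(\Phi_{\g,\ti})$ is a Parseval frame for $\overline S_{\g,\ti}$. Then $A$ is stable on $\chi$ with constants $0<\alpha\le\beta<\infty$ if and only if, for all $\g,\ti\in\Gamma$,
\begin{enumerate}
\item[i)] $\rank\G_{\Phi_{\g,\ti},\Psi}(\w)=\dim_{\overline S_{\g,\ti}}(\w)$ for a.e. $\w$, and
\item[ii)] $\sigma^2(\G_{\Phi_{\g,\ti},\Psi}(\w))\subseteq\{0\}\cup[\alpha,\beta]$ for a.e. $\w$.
\end{enumerate}
\end{theorem}

\begin{proof}
Stability on $\chi$ means that $\alpha\|f\|^2\le\|Af\|^2\le\beta\|f\|^2$ on every $S_{\g,\ti}$. As $A$ is continuous, this is equivalent to the same inequalities on every $\overline S_{\g,\ti}$. Apply Theorem \ref{stab}.
\end{proof}

\section{When the sum of two shift-invariant spaces is closed}\label{closed}

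In this section the spaces need not be finitely generated. For closed subspaces $U,V$ of a Hilbert space, put $U\ominus V=U\cap(U\cap V)^\perp$ and
\begin{align*}
\mathbf c_0[U,V]&=\sup\{|\langle u,v\rangle|:u\in U,\ v\in V,\ \|u\|\le1,\ \|v\|\le1\},\\
\mathbf c[U,V]&=\mathbf c_0[U\ominus V,V\ominus U].
\end{align*}
These are the cosines of the Dixmier and Friedrichs angles. If $U$ and $V$ are SISs, so is $U\ominus V$, because the $t_k$ form a group of unitary operators.

Suppose that $\Phi$ is countable and that $\tau\Phi(\w)=\{\tau\phi(\w)\}_{\phi\in\Phi}$ is a frame for a closed subspace $J$ of $\ell^2(\Z^n)$. Then \eqref{matrices} defines a bounded operator $T=T_\Phi(\w)$ on $\ell^2(\Phi)$. Its range is $J$, since $T^*$ is bounded below on $J$. Hence the Gramian $\G_\Phi(\w)=T^*T$ is invertible on $(\ker T)^\perp$. Its pseudo-inverse $\G_\Phi(\w)^\dagger$ is this inverse, extended by zero on $\ker T$. For a second such family $\Phi'$ we have $\G_{\Phi,\Phi'}(\w)=T_{\Phi'}(\w)^*T_\Phi(\w)$.

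We state \cite[Theorem 6.4]{AC09} now, and prove it after one lemma.

\begin{theorem}\label{angle}
Let $U,V$ be SISs of $L^2(\R^n)$. Let $\Phi,\Phi'$ be countable families such that, for a.e. $\w$, $\tau\Phi(\w)$ is a frame for $J_{U\ominus V}(\w)$ and $\tau\Phi'(\w)$ is a frame for $J_{V\ominus U}(\w)$. Then
\begin{equation}\label{formula}
\mathbf c[U,V]=\esssup_{\w\in\T^n}\big\|(\G_{\Phi'}(\w)^\dagger)^{1/2}\,\G_{\Phi,\Phi'}(\w)\,(\G_\Phi(\w)^\dagger)^{1/2}\big\|,
\end{equation}
and $U+V$ is closed if and only if this number is less than $1$.
\end{theorem}

A bound on $\mathbf c_0$ is a quadratic inequality, just as stability is. Namely, for $\lambda\ge0$ we have $\mathbf c_0[X,Y]\le\lambda$ if and only if
\begin{equation}\label{quad}
2\operatorname{Re}\langle x,y\rangle\le\lambda\,(\|x\|^2+\|y\|^2)\quad\forall\,x\in X,\ y\in Y.
\end{equation}
One direction follows from $2\|x\|\|y\|\le\|x\|^2+\|y\|^2$. For the other, take $x,y$ in the unit balls and multiply $x$ by a suitable scalar of modulus one. This gives a quick proof of the following known formula (compare \cite{BG04,KKL06}, \cite[Lemma 6.8]{AC09} and \cite[Theorem 3.1]{SKS22}).

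\begin{lemma}\label{fiberangle}
If $X,Y$ are SISs, then $\mathbf c_0[X,Y]=\esssup_\w\mathbf c_0[J_X(\w),J_Y(\w)]$.
\end{lemma}

\begin{proof}
Fix $\lambda\ge0$. If \eqref{quad} holds for $J_X(\w),J_Y(\w)$ for a.e. $\w$, then it holds for $X,Y$, by part i) of Lemma \ref{basic} and integration.

Conversely, suppose that \eqref{quad} holds for $X,Y$. Fix countable sets of generators of $X$ and of $Y$, and let $f\in X$ and $g\in Y$ be finite combinations of them with coefficients in $\Q+i\Q$. By part ii) of Lemma \ref{basic}, we may take $x=\mathbf 1_F\cdot f$ and $y=\mathbf 1_F\cdot g$ for any measurable $F$. It follows that
$$2\operatorname{Re}\langle\tau f(\w),\tau g(\w)\rangle\le\lambda\,(\|\tau f(\w)\|^2+\|\tau g(\w)\|^2)\quad\text{for a.e. }\w .$$
There are countably many such pairs $(f,g)$, and their fibers are dense in $J_X(\w)\times J_Y(\w)$. So \eqref{quad} holds for $J_X(\w),J_Y(\w)$ for a.e. $\w$.
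\end{proof}

The two remaining steps are known facts about Hilbert spaces, from \cite[Theorem 2.1]{KKL06} and \cite{Deu95} respectively. We include their proofs.

\begin{proof}[Proof of Theorem \ref{angle}]
Let $X=U\ominus V$ and $Y=V\ominus U$. Fix $\w$ for which the frame hypotheses hold, and put $W=T_\Phi(\w)(\G_\Phi(\w)^\dagger)^{1/2}$. Then $W^*W$ is the orthogonal projection onto $(\ker T_\Phi(\w))^\perp$, and $W$ has range $J_X(\w)$. So $W$ maps the closed unit ball onto that of $J_X(\w)$. Defining $W'$ in the same way from $\Phi'$, we get
$$\mathbf c_0[J_X(\w),J_Y(\w)]=\sup_{\|a\|,\|b\|\le1}|\langle Wa,W'b\rangle|=\|(W')^*W\|.$$
This is the norm in \eqref{formula}, so that formula follows from Lemma \ref{fiberangle}.

Next, $U+V$ is the orthogonal sum of $U\cap V$ and $X+Y$, so it is closed if and only if $X+Y$ is. Since $X\cap Y=\{0\}$, the bounded map $(x,y)\mapsto x-y$ is one-to-one on $X\times Y$. By the open mapping theorem, its range $X+Y$ is closed if and only if, for some $0<\varepsilon\le1$,
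$$\|x-y\|^2\ge\varepsilon\,(\|x\|^2+\|y\|^2)\quad\forall\,x\in X,\ y\in Y.$$
This is \eqref{quad} with $\lambda=1-\varepsilon$. Hence $U+V$ is closed if and only if $\mathbf c_0[X,Y]<1$.
\end{proof}

We end with two SISs, not finitely generated, for which injectivity does not pass from the sum to its closure.

\begin{example}\label{example}
Let $n=1$ and $\hat g_k=\mathbf 1_{[k,k+1)}$, so that $\tau g_k$ is constantly equal to the standard basis vector $e_k$ of $\ell^2(\Z)$. Put
$$U=S(\{g_{2j}\}_{j\ge1}),\qquad V=S(\{g_{2j}+j^{-1}g_{2j+1}\}_{j\ge1}).$$
The fiber spaces $J_U,J_V$ do not depend on $\w$. The elements of $J_V$ are the sums $\sum_ja_j(e_{2j}+j^{-1}e_{2j+1})$ with $\{a_j\}$ square summable. So $z=\sum_{j\ge1}j^{-1}e_{2j+1}$ is not in $J_U+J_V$, as that would require $a_j=1$ for all $j$.

Let $\Psi$ consist of functions with constant fibers that form an orthonormal basis of $z^\perp$. By \eqref{bracket}, $E(\Psi)$ is orthonormal. By \eqref{parseval}, $Af=0$ if and only if $\tau f(\w)\in\C z$ a.e. Part i) of Lemma \ref{basic} then shows that $A$ is one-to-one on $U+V$. However, $A$ vanishes at the nonzero function $\sum_{j\ge1}j^{-1}g_{2j+1}$, which lies in $\overline{U+V}$.
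\end{example}

\begin{thebibliography}{99}

\bibitem{AAC26} E. Agora, J. Antezana and D. Carbajal, Variations on two Cabrelli's works, preprint 2026, arXiv:2601.05422.

\bibitem{AC09} M. Anastasio and C. Cabrelli, Sampling in a union of frame generated subspaces, 2009, arXiv:0904.0270.

\bibitem{BDVR94} C. de Boor, R. A. DeVore and A. Ron, The structure of finitely generated shift-invariant spaces in $L_2(\R^d)$, {\it J. Funct. Anal.}, \textbf{119}, 37--78, 1994.

\bibitem{Bow00} M. Bownik, The structure of shift-invariant subspaces of $L^2(\R^n)$, {\it J. Funct. Anal.}, \textbf{177}, 282--309, 2000.

\bibitem{BG04} M. Bownik and G. Garrig\'os, Biorthogonal wavelets, MRA's and shift-invariant spaces, {\it Studia Math.}, \textbf{160}, 231--248, 2004.

\bibitem{Deu95} F. Deutsch, The angle between subspaces of a Hilbert space, {\it Approximation Theory, Wavelets and Applications} (S. P. Singh, editor), Kluwer, 107--130, 1995.

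\bibitem{Hel64} H. Helson, {\it Lectures on Invariant Subspaces}, Academic Press, New York, 1964.

\bibitem{KKL06} H. O. Kim, R. Y. Kim and J. K. Lim, Characterization of the closedness of the sum of two shift-invariant spaces, {\it J. Math. Anal. Appl.}, \textbf{320}, 381--395, 2006.

\bibitem{DL08} Y. M. Lu and M. N. Do, A theory for sampling signals from a union of subspaces, {\it IEEE Trans. Signal Process.}, \textbf{56}, 2334--2345, 2008.

\bibitem{RS95} A. Ron and Z. Shen, Frames and stable bases for shift-invariant subspaces of $L_2(\R^d)$, {\it Canad. J. Math.}, \textbf{47}, 1051--1094, 1995.

\bibitem{SKS22} S. Sarkar, S. Kalra and N. K. Shukla, An application of the supremum cosine angle between multiplication invariant spaces in $L^2(X;\mathcal H)$, preprint 2022, arXiv:2211.15238.

\end{thebibliography}
\end{document}
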